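\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\raggedbottom

\title[Likelihood Ratios and Centralization in Execution Auctions]{Likelihood Ratios and Centralization in Execution Auctions with Many Builders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An execution auction sells the right to propose a block before builders know their values, and the winner later resells it optimally. Pai and Resnick (2024) state that, of two builders with independent values and monotone hazard rates, the one that dominates in the hazard rate order always wins. We show that this statement is false, even arbitrarily close to the uniform distribution. We then prove the conclusion for any number of builders under the likelihood ratio order: a builder that dominates each rival in this order wins with probability one in every pure, mixed or coarse correlated equilibrium without overbidding. For independent values we need no hazard rate or regularity condition. The theorem also covers symmetrically affiliated values with unique monopoly prices, when resale is by the optimal dominant-strategy, ex post individually rational auction. The order is sharp. For two independent builders with distinct distributions on a common support, likelihood ratio dominance is necessary and sufficient for winning under every increasing rescaling of values.
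\end{abstract}

\maketitle

\section{Introduction}

Under MEV-Boost, Ethereum's block builders compete for a slot at the last moment, when each knows what its block is worth. Attester-Proposer Separation would move the sale earlier. An Execution Auction (EA) sells a specified future slot, while Execution Tickets (ET) are entries in a lottery for one. In both designs the buyer can wait, learn the value of its own block, and then offer the slot to the other builders.

\citet{PR} argued that this hands the market to the builder that is strongest ex ante. Their Theorem 1 concerns two builders with independent values and nondecreasing hazard rates, and one selected equilibrium. It says that the builder that dominates in the hazard rate order wins the EA. For three builders they report a simulation.\footnote{The later work we know of studies other models. \citet{BCS} allow many ticket buyers, but every holder faces the same resale price, and buyers do not account for what they earn when a rival holds the ticket. \citet{LWC} study contests for proposal rights without resale. \citet{OMST} study resale empirically in Arbitrum's Timeboost auction.}

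Two questions remain. The first is whether the conclusion holds in a market with many builders, whose values may be heavy-tailed or move together. The second is what ``strongest'' has to mean, because the two-builder statement turns out to be false as written. We answer both.

\begin{theorem*}[Informal]
Let any number of builders have independent values, or symmetrically affiliated values with unique monopoly prices, and let resale be optimal. A builder that dominates each rival in the likelihood ratio order wins the EA in every equilibrium without overbidding, and proposes more blocks than under MEV-Boost.

Hazard rate dominance is not enough. Indeed, for two independent builders with distinct distributions on a common support, a builder that is not likelihood ratio dominant loses every such equilibrium after some common increasing rescaling of values.
\end{theorem*}

The difficulty with many builders is that a loser's payoff depends on who wins, since the winner sets the terms of resale. A bidder therefore has a separate willingness to pay against each opponent, as in the auctions with externalities of \citet{JM}, and different equilibria of such auctions can have different winners. We rule this out with two inequalities. First, the strongest builder is the owner that every rival likes least, so each rival's willingness to pay is highest against it. Second, the strongest builder will pay still more to keep the right from that rival.

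Both inequalities come from exchanging the values of two builders. Interchange arguments of this kind are a standard use of the likelihood ratio order \citep{SY,RS}. The resale auction is also known: it is that of \citet{My}, in the form given for correlated values by \citet{CE} and \citet{RT}. What we add is the comparison between owners, its equilibrium consequence, and the converse.\footnote{For the effect of initial ownership on the efficiency of bargaining under private information, see also \citet{SW}.}

Three of our assumptions deserve comment.
\begin{enumerate}
\item \emph{Strength is measured by likelihood ratios.} This asks more than the hazard rate order, and Theorem \ref{thm:sharp} shows why more is needed. The rivals need not be ranked among themselves.
\item \emph{Hazard rates need not be monotone.} This admits lognormal values, which Pai and Resnick use to describe the actual market but which their theorem excludes. We can also add an unobserved common shock to those values.
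\item \emph{Nobody overbids.} We exclude bids above a player's highest willingness to pay, which are weakly dominated. We make no further selection among equilibria of the EA.
\end{enumerate}

Section \ref{sec:implications} turns to what the results mean for protocol design.

\section{Model}\label{sec:model}

We use the game of \citet{PR}, with more builders and more general values.

\head{Players} There are $n\ge2$ builders $1,\dots,n$, and finitely many non-builders, possibly none. The label $0$ stands for any non-builder, and $v_0=0$.

\head{Timing}
\begin{enumerate}
\item In Period 1 all players submit nonnegative bids in a sealed-bid second-price auction, with ties broken uniformly. We call the winner the \emph{owner}.
\item In Period 2 each builder $i$ privately learns its value $v_i$. The owner then runs a resale auction among the remaining builders, and keeps the right if it goes unsold.
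\end{enumerate}

\head{Information and Payoffs} Players are risk neutral, with quasilinear payoffs and no discounting. The values have finite means and a commonly known joint density
\[
f(v)=g(v)\prod_{i=1}^n f_i(v_i),\qquad v\in(0,\infty)^n .
\]
Each $f_i$ is a probability density that is positive on an interval $(0,\bar v_i)$, where $\bar v_i\le\infty$, and zero elsewhere. The function $g$ is positive, continuous and symmetric in its arguments. For every $v_{-j}\in(0,\infty)^{n-1}$ we assume that $g(\cdot,v_{-j})f_j(\cdot)$ normalizes to a density with finite mean. Its survival function is $S_j(p\mid v_{-j})=\Pr(v_j>p\mid v_{-j})$.

A \emph{monopoly price} for builder $j$ at cost $t\in[0,\bar v_j)$ is a maximizer of $(p-t)S_j(p\mid v_{-j})$. Throughout, one of the following two conditions holds.
\begin{itemize}
\item[(I)] \emph{Independent values:} $g\equiv1$.
\item[(A)] \emph{Symmetrically affiliated values with unique monopoly prices:} $\log g$ is supermodular, and the monopoly price is unique for every $j$, $v_{-j}$ and $t\in[0,\bar v_j)$.
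\end{itemize}
We say that builder 1 \emph{dominates builder $j$ in likelihood ratio} if $\bar v_j\le\bar v_1$ and, for some versions of the densities, $f_j/f_1$ is nonincreasing and not constant on $(0,\bar v_1)$. We then work with those versions.

\head{Strategies and Solution Concept} In Period 2 the owner, knowing its value, runs an auction that maximizes its expected payoff among dominant-strategy, ex post individually rational mechanisms. To describe it, let $P_j(t\mid v_{-j})$ be the largest monopoly price, and put $P_j(t\mid v_{-j})=t$ for $t\ge\bar v_j$. The \emph{score} of builder $j$ is
\[
\psi_j(v)=\min\{t\ge0: P_j(t\mid v_{-j})\ge v_j\}.
\]
This plays the role of Myerson's ironed virtual value, truncated at zero.\footnote{The link between virtual values and monopoly prices is due to \citet{BR}.} Owner $i$ keeps the right if $v_i\ge\psi_j(v)$ for every builder $j\ne i$. Otherwise it sells to the highest-scoring such builder, breaking ties uniformly, at the usual threshold payments. Lemma \ref{lem:resale} verifies that this auction is optimal. If several auctions are optimal, owners use this one.

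Let $p_i$ be player $i$'s expected Period 2 payoff as owner, and let $s^j_i$ be player $j$'s expected surplus when $i\neq j$ is the owner. A non-builder's surplus is zero. Player $i$'s \emph{willingness to pay against $j$} and its \emph{maximum willingness to pay} are
\[
w_{ij}=p_i-s^i_j,\qquad \bar w_i=\max_{j\ne i}w_{ij}.
\]
These are nonnegative because $p_i\ge\E v_i\ge s^i_j$. A bid above $\bar w_i$ is weakly dominated by $\bar w_i$, since it only adds wins at prices of at least $\bar w_i$.

A joint distribution of bids is \emph{without overbidding} if each player $i$ bids at most $\bar w_i$ almost surely. An \emph{equilibrium} is such a distribution under which no player gains in expectation by switching to a fixed bid. This is coarse correlated equilibrium without overbidding. It includes all pure and mixed Nash equilibria in undominated bids.

\section{Results}

Our main result identifies the winner in every equilibrium.

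\begin{theorem}\label{thm:main}
Let $n\ge2$, let \textup{(I)} or \textup{(A)} hold, and let builder 1 dominate every other builder in likelihood ratio. Then
\begin{equation}\label{eq:main}
w_{1j}>w_{j1}=\bar w_j\qquad\text{for every player } j\ne1 .
\end{equation}
The bids $b_i=\bar w_i$ form an equilibrium, and builder 1 wins with probability one in every equilibrium.

More generally, put $\Delta=\min_{j\ne1}(w_{1j}-\bar w_j)>0$. Under any distribution of bids without overbidding at which builder 1 can gain at most $\eps$ by switching to a fixed bid, it loses with probability at most $\eps/\Delta$.
\end{theorem}

\begin{proof}
We start with resale and work backward. The lemmas are proved in the Appendix.

\medskip\noindent\textbf{Period 2}: Let $x^j_i(v)$ be the probability that builder $j$ obtains the right from owner $i$ at the profile $v$. By Lemma \ref{lem:resale},
\begin{equation}\label{eq:payoffs}
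p_i=\E\Big[\max\Big\{v_i,\max_{k\ne i}\psi_k\Big\}\Big],\qquad s^j_i=\E\big[(v_j-\psi_j)\,x^j_i\big].
\end{equation}
Fix two players $i$ and $j$. Let $z$ be the highest score among builders other than these two, with $z=0$ if there are none, and let $u=\max\{v_i,z\}$. Suppose $j$ is a builder. Then $x^j_i=1$ if $\psi_j>u$, and $x^j_i=0$ if $\psi_j<u$. Since also $\psi_j\le v_j$,
\[
\max\{u,\psi_j\}+(v_j-\psi_j)x^j_i=u+(v_j-u)^+x^j_i .
\]
Define the pair's \emph{loss} when $i$ is the owner by
\begin{equation}\label{eq:loss}
L^j_i=\big(v_j-\max\{v_i,z\}\big)^+\,(1-x^j_i),
\end{equation}
with $L^0_i=0$. Whether or not $j$ is a builder, we obtain
\[
p_i+s^j_i=\E\max\{v_i,v_j,z\}-\E L^j_i .
\]
The first term on the right is symmetric in $i$ and $j$, so
\begin{equation}\label{eq:gap}
w_{ij}-w_{ji}=\E L^i_j-\E L^j_i .
\end{equation}
Dominance has not been used so far. Under dominance, Lemma \ref{lem:fear} shows that each rival builder's surplus is lowest when builder 1 is the owner. Hence $\bar w_j=w_{j1}$, which is trivially true for non-builders too. Lemma \ref{lem:pair} shows that $\E L^1_j>\E L^j_1$ for every player $j\ne1$. With \eqref{eq:gap}, this proves \eqref{eq:main}.

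\medskip\noindent\textbf{Period 1}: This step uses only $\Delta>0$. Note that $\bar w_1\ge w_{1j}>\bar w_j$ for all $j\ne1$.

Take any bids with $b_j\le\bar w_j$ for all $j\ne1$, and let builder 1 switch to $\bar w_1$. It now wins for sure. If it was already winning, its payoff is unchanged. If some $j\neq1$ was winning, builder 1 now pays $b_j$ and gains
\[
p_1-b_j-s^1_j\ \ge\ w_{1j}-\bar w_j\ \ge\ \Delta .
\]
The switch is therefore worth at least $\Delta$ times the probability that builder 1 was losing. This gives the bound $\eps/\Delta$, and $\eps=0$ covers every equilibrium.

The same comparison shows that $\bar w_1$ is a best response to the bids $b_j=\bar w_j$. At that profile a rival $j$ can change its own payoff only by winning at the price $\bar w_1>w_{j1}$, which lowers it. So the profile is an equilibrium.
\end{proof}

The theorem determines the owner, though not the price it pays. That is enough to determine who produces the block.

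\begin{corollary}\label{cor:share}
Under the hypotheses of Theorem \ref{thm:main}, in every equilibrium builder 1 proposes the block with strictly higher probability than under MEV-Boost, where the highest value wins. Each rival builder's surplus and probability of proposing are weakly lower than if any third player were the owner.
\end{corollary}

\begin{proof}
Scores are at most values, so builder 1 keeps the right whenever its value is highest. On the event $E$ in the proof of Lemma \ref{lem:pair}, which has positive probability, it keeps the right although $v_2>v_1$. The second claim is Lemma \ref{lem:fear}.
\end{proof}

Now suppose that the owner is chosen by drawing one of $M$ tickets uniformly at random. Call an assignment of tickets \emph{stable} if, before the draw and before values are known, no two players can both strictly gain from the sale of a ticket between them, other holdings being fixed.

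\begin{corollary}\label{cor:tickets}
Under the hypotheses of Theorem \ref{thm:main}, the unique stable assignment gives every ticket to builder 1.
\end{corollary}

\begin{proof}
If $j$ sells a ticket to $i$ for $q/M$, the buyer gains $(w_{ij}-q)/M$ and the seller gains $(q-w_{ji})/M$. Both can gain exactly when $w_{ij}>w_{ji}$. By \eqref{eq:main}, this holds for every sale to builder 1 and for no sale by builder 1.
\end{proof}

It remains to ask whether a weaker order would do. A \emph{rescaling} replaces each value $v_i$ by $T(v_i)$, where $T:[0,\infty)\to[0,\infty)$ is continuously differentiable, $T(0)=0$, $T'>0$, and each $T(v_i)$ has finite mean. A rescaling leaves the winner of MEV-Boost unchanged. It also preserves first-order, hazard rate, reverse hazard rate and likelihood ratio dominance.

\begin{theorem}\label{thm:sharp}
Consider two builders with independent values and distribution functions $F_1,F_2$.
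\begin{enumerate}
\item[(a)] There are smooth positive densities on $[0,1]$, with increasing hazard rates, such that $F_1$ dominates $F_2$ in the hazard rate order and builder 2 wins in every equilibrium. One can take $f_1\equiv1$, with $f_2$ as close to $1$ as desired, uniformly on $[0,1]$.
\item[(b)] Let $\bar v_1=\bar v_2$ and $F_1\ne F_2$. If builder 1 dominates in likelihood ratio, it wins in every equilibrium after every rescaling. Otherwise, there is a rescaling after which builder 2 wins in every equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
We first check that, for two independent builders, $w_{21}>w_{12}$ makes builder 2 the winner in every equilibrium. Lemma \ref{lem:fear}(a) gives $\bar w_1=w_{12}$. For a non-builder, \eqref{eq:gap} gives $w_{20}-\bar w_0=\E L^2_0$. This is positive, because $L^2_0=v_2$ on the positive-probability event $\{v_1\le P_1(0),\,v_2\le P_2(0)\}$, where both scores vanish. The Period 1 argument above now applies with builder 2 in place of builder 1.

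(a) Let $B$ be a distribution function whose density $\beta$ is smooth and supported in $[0.45,0.5]$. For small $\eps>0$ and $y\in[0,1]$, set
\[
S_1(y)=1-y,\qquad S_2(y)=(1-y)\big(1-\eps B(y)\big).
\]
Then $f_2=1-\eps B+\eps(1-y)\beta$ is smooth and positive, and tends uniformly to $1$ as $\eps\to0$. The hazard rates are
\[
h_1(y)=\frac1{1-y},\qquad h_2(y)=\frac1{1-y}+\frac{\eps\beta(y)}{1-\eps B(y)}\ \ge\ h_1(y).
\]
Both increase for small $\eps$, since $h_2'\ge1-\eps\|\beta'\|_\infty/(1-\eps)$. For each $j$, the function $p-1/h_j(p)$ is then strictly increasing and equals $2p-1$ on $[1/2,1)$. Hence $P_1(t)=P_2(t)=(1+t)/2$.

By \eqref{eq:gap}, integrating first over the uniform value $v_1$,
\[
w_{12}-w_{21}=\E\,G(v_2),\qquad
G(y)=\int_{(2y-1)^+}^{(1+y)/2}(s-y)\,ds=\frac{(1-y)^2}{8}-\frac{\min\{y,1-y\}^2}{2}.
\]
Let $U$ be uniform on $[0,1]$ and let $\Theta\sim B$ be independent of $U$. The law of $v_2$ is a mixture of those of $U$ and $\min\{U,\Theta\}$, with weights $1-\eps$ and $\eps$. We have $\E\,G(U)=\frac1{24}-\frac1{24}=0$. For $\theta\le1/2$,
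\[
K(\theta):=\E\,G(\min\{U,\theta\})=\int_0^\theta G(y)\,dy+(1-\theta)G(\theta)=\frac{1-2\theta-2\theta^2+2\theta^3}{8}.
\]
The function $K$ decreases on $[0,1/2]$, and $K(0.45)<-0.015$. Therefore
\[
w_{12}-w_{21}=\eps\,\E K(\Theta)<-0.015\,\eps<0 .
\]

(b) Rescaled values satisfy the assumptions of the model and keep their likelihood ratio ranking, so the first claim follows from Theorem \ref{thm:main}. For the second, Lemma \ref{lem:rescale} constructs a rescaling with $w_{21}>w_{12}$.
\end{proof}

Part (a) contradicts Theorem 1 and Lemma 1 of \citet{PR}.\footnote{Their proof lets a non-builder resell by a second-price auction with no reserve. This does not affect the example. The builders still bid $w_{12}$ and $w_{21}$ in their equilibrium, since $\E(v_i-v_j)^+\ge s^i_j$, and non-builders bid no more than they do here. Nor does it help to require $h_2>h_1$ everywhere. Multiplying $S_2(y)$ by $e^{-\delta y}$ adds $\delta$ to $h_2$. As $\delta\to0$ the densities and the unique monopoly prices converge, so $w_{21}>w_{12}$ persists for small $\delta$.} Their argument sets to zero the integral of an antisymmetric function, their $g_3$, against $f_1(v_1)f_2(v_2)$. That weight is not symmetric, and in our example the integral equals $\eps\,\E K(\Theta)<0$.

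Part (b) shows that, for independent values on a common support, no weaker order that is preserved by rescaling can replace the likelihood ratio order in Theorem \ref{thm:main}.

\section{Numerical Examples}

The first example applies Theorem \ref{thm:main} to a familiar specification. The other two mark its limits.

\subsection*{Example 1}
Let $\log v_i=\mu_i+X+\xi_i$, where $X\sim N(0,\tau^2)$ and the $\xi_i\sim N(0,\sigma^2)$ are mutually independent. Nobody observes $X$, which might represent market activity during the slot. The joint density has the required form, with $f_i$ lognormal with parameters $(\mu_i,\sigma^2)$ and
\[
g(v)\propto\exp\bigg\{\frac{\tau^2}{2\sigma^2(\sigma^2+n\tau^2)}\Big(\sum_i\log v_i-\sum_i\mu_i\Big)^2\bigg\}.
\]
This $g$ is symmetric and log-supermodular. Each conditional distribution is lognormal, so its hazard rate $h$ makes $p\,h(p)$ strictly increasing. The first-order condition $(1-t/p)\,p\,h(p)=1$ therefore has only one root $p>t$, and (A) holds. Finally, $f_j(y)/f_1(y)\propto y^{(\mu_j-\mu_1)/\sigma^2}$.

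Thus a builder whose $\mu_i$ is strictly largest wins in every equilibrium, however small its lead, for all $n$, $\sigma>0$ and $\tau\ge0$. Pai and Resnick simulate the case $\mu=(2.18,1.99,1)$, $\sigma=1$, $\tau=0$, with a markup rule in place of optimal resale.

\subsection*{Example 2}
Take two independent builders on $(0,\infty)$. Let $h_1\equiv1$, and let $h_2$ equal $99$ on $(0,1)$ and $200$ afterward. Builder 1 dominates in the hazard rate order, and its MEV-Boost share is
\[
\int_0^\infty h_2S_1S_2\ \ge\ 0.99\int_0^\infty(h_1+h_2)S_1S_2=0.99 .
\]
However, $f_2/f_1$ jumps upward at $1$. By Theorem \ref{thm:sharp}(b), there is a rescaling after which builder 1 still dominates in the hazard rate order and still wins at least $99\%$ of MEV-Boost auctions, yet never wins the EA. Unlike those in part (a), the rescaled distributions need not have monotone hazard rates.

\subsection*{Example 3}
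Take three independent builders, uniform on $[0,5/4]$, $[0,1]$ and $[0,1/4]$. Under MEV-Boost, builder 3 proposes with probability $\int_0^{1/4}4\cdot\frac{4y}5\cdot y\,dy=\frac{4}{240}$. Builder 1 wins the EA, and then sells to builder 3 when $2v_3-\frac14>\max\{v_1,2v_2-1\}$. This has probability
\[
\int_0^{1/4}2\cdot\frac{4t}5\cdot\frac{1+t}2\,dt=\frac7{240}.
\]
So the smallest builder's share rises, because the owner favors it over the middle builder. The leader's gain in Corollary \ref{cor:share} need not come at the expense of every rival.

\section{Implications and Conclusions}\label{sec:implications}

The concern raised by Pai and Resnick is not special to a market with two builders or to one equilibrium. Under the hypotheses of Theorem \ref{thm:main}, adding weaker builders does not dislodge the leader. Spreading tickets widely in the primary sale does not produce a stable outcome either, since every other holder can profitably sell to the leader.

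On the other hand, MEV-Boost shares do not identify who would win an EA. They depend only on how values rank, whereas the EA rewards the owner whose resale wastes less of the bidders' joint surplus. A forecast of the winner should therefore examine the builders' value distributions, and in particular their likelihood ratios.

Our results concern one slot, risk-neutral and noncooperative bidders, optimal resale, and no private information in Period 1. Other forces can favor non-builders. \citet{BCS} show that low capital costs can do so. In Timeboost, \citet{OMST} find that an intermediary won most rounds once the leading searchers stopped competing directly. Combining these forces with the owner's market power is left open.

\appendix
\section*{Appendix}

The first two lemmas adapt standard auction theory to our assumptions, which allow unbounded supports and discontinuous densities. When a builder $j\ne1$ is fixed, $\tilde v$ denotes the profile $v$ with coordinates $1$ and $j$ exchanged.

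\begin{lemma}\label{lem:scores}
Scores are well defined and have the following properties.
\begin{enumerate}
\item[(a)] $0\le\psi_j\le v_j$. For $t\ge0$, we have $\psi_j(v)>t$ if and only if $v_j>P_j(t\mid v_{-j})$.
\item[(b)] $\psi_j$ is nondecreasing in $v_j$ and nonincreasing in $v_{-j}$.
\item[(c)] Let $c\in(0,\bar v_j)$ and let $Q\subset(0,\infty)^{n-1}$ be compact. For all small $\eta>0$, we have $\psi_j(v)\le c-\eta$ whenever $v_j\le c+\eta$ and $v_{-j}\in Q$.
\item[(d)] If builder 1 dominates builder $j$ in likelihood ratio, then $\psi_1(v)\le\psi_j(\tilde v)$, and $\psi_k(v)=\psi_k(\tilde v)$ for $k\ne1,j$. Moreover, $f(v)\ge f(\tilde v)$ whenever $v_1>v_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $j$ and $v_{-j}$, and drop them from the notation. Let $t<\bar v$. The function $(p-t)S(p)$ is continuous and is positive exactly on $(t,\bar v)$. It tends to zero as $p\to\bar v$, because the mean is finite. So a largest maximizer $P(t)\in(t,\bar v)$ exists.

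If $p$ is optimal at cost $t$ and $p'$ at cost $t'\in(t,\bar v)$, adding the two optimality inequalities gives $(t'-t)(S(p)-S(p'))\ge0$. Thus $p\le p'$, and $P$ is nondecreasing on $[0,\infty)$. By continuity of the objective, the one-sided limits of $P$ at $t<\bar v$ are monopoly prices at $t$. Hence $P$ is right-continuous, and under (A) it is continuous. The minimum defining $\psi$ is therefore attained, and (a) follows, using $P(t)\geq t$.

(b) Monotonicity in $v_j$ is immediate. For the rest we use the following observation. \emph{If $\hat S$ weakly dominates $S$ in likelihood ratio, then the largest monopoly prices satisfy $\hat P\ge P$.} Indeed, likelihood ratio dominance makes $\hat S/S$ nondecreasing where $S>0$. So for $t<p<P=P(t)$,
\[
(p-t)\hat S(p)=(p-t)S(p)\frac{\hat S(p)}{S(p)}\le(P-t)S(P)\frac{\hat S(P)}{S(P)}=(P-t)\hat S(P),
\]
and $p$ is not the largest maximizer for $\hat S$. If $S(t)=0$, then $P(t)=t\le\hat P(t)$ directly.

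Since $\log g$ is supermodular under both (I) and (A), raising $v_{-j}$ weakly raises the conditional law of $v_j$ in likelihood ratio. It therefore weakly raises $P_j$ and lowers $\psi_j$.

(c) Fix $c<d<d'<\bar v_j$. On $[c/2,d']\times Q$ the function $g$ lies between two positive constants. So there is a constant $C$ such that, for all $v_{-j}\in Q$,
\[
\frac{S(c/2)}{S(d)}\le1+\frac{\int_{c/2}^d g(s,v_{-j})f_j(s)\,ds}{\int_d^{d'}g(s,v_{-j})f_j(s)\,ds}\le C .
\]
Take $\eta<c/2$ with $2\eta C<d-c$. At cost $c-\eta$, a price $p\le c+\eta$ earns at most $2\eta S(c/2)<(d-c)S(d)$, which is less than the price $d$ earns. Thus $P(c-\eta)>c+\eta$, and (a) applies.

(d) By symmetry of $g$, the conditional law of $v_k$ is unchanged when $v_1$ and $v_j$ are exchanged. This gives the equality. The scores $\psi_1(v)$ and $\psi_j(\tilde v)$ are evaluated at the same own value $v_1$. By symmetry again, they come from densities proportional to $g(\cdot,v_{-1})f_1$ and $g(\cdot,v_{-1})f_j$. The observation in (b) gives $\psi_1(v)\le\psi_j(\tilde v)$. Finally, dominance gives $f_1(v_1)f_j(v_j)\ge f_1(v_j)f_j(v_1)$ for $v_1>v_j$, and $g(v)=g(\tilde v)$.
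\end{proof}

\begin{lemma}\label{lem:resale}
Under \textup{(I)} or \textup{(A)}, the auction of Section \ref{sec:model} is an optimal dominant-strategy, ex post individually rational mechanism for the owner. Its payoffs are given by \eqref{eq:payoffs}.
\end{lemma}

\begin{proof}
Fix a buyer $j$ and condition on $v_{-j}$, which includes the owner's value if the owner is a builder. The function $\Pi(t)=\max_{p\ge0}(p-t)S(p)$ is convex and Lipschitz, has subgradient $-S(P(t))$, and tends to zero as $t\to\infty$. By Lemma \ref{lem:scores}(a),
\[
\Pi(t)=\int_t^\infty S(P(s))\,ds=\E(\psi_j-t)^+ .
\]
Given a price $p$, let $t$ be the score at $v_j=p$. Then $\psi_j\ge t$ above $p$ and $\psi_j\le t$ below $p$, so
\begin{equation}\label{eq:price}
pS(p)\le\Pi(t)+tS(p)=\E\big[\psi_j\one\{v_j>p\}\big].
\end{equation}
If $p=P(t')$ for some $t'$, the same calculation with $t'$ shows that the two ends of \eqref{eq:price} are equal. Both ends are continuous in $p$, so they are also equal at left limits $p=P(t'-)$.

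We use the characterization of \citet{My}, applied for each $v_{-j}$. In a dominant-strategy, ex post individually rational mechanism, buyer $j$'s winning probability $x(v_j)$ is nondecreasing, and its payment is at most the threshold payment $v_jx(v_j)-\int_0^{v_j}x$. Conversely, any such monotone allocation with threshold payments is a mechanism of this kind.

Write $x(y)=\nu([0,y))$, up to countably many $y$, for a measure $\nu$ on $[0,\bar v_j)$. The expected threshold payment is $\int pS(p)\,d\nu(p)$, which by \eqref{eq:price} is at most $\E[\psi_jx]$. Summing over buyers, owner $i$ earns at most
\[
\E\Big[\max\Big\{v_i,\max_{j\ne i}\psi_j\Big\}\ \Big|\ v_i\Big].
\]

Our auction selects this maximum at every profile, and it is monotone by Lemma \ref{lem:scores}(b). It remains to check that its measure $\nu$ is concentrated on prices at which \eqref{eq:price} is tight.

Under (I), let $t$ be the largest of the owner's value and the other buyers' scores. It does not depend on $v_j$. If $t\ge\bar v_j$ then $x=0$. Otherwise $x$ is a mixture of $\one\{\psi_j>t\}$ and $\one\{\psi_j\ge t\}$, and the latter has positive weight only if $t>0$. So $\nu$ is concentrated on $P(t)$ and $P(t-)$.

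Under (A), $x=0$ for $v_j\le P(0)$, so $\nu$ is concentrated on $[P(0),\bar v_j)$. Since $P$ is continuous and $P(t)\ge t$, every point of this interval has the form $P(t)$.

In both cases buyer $j$ pays $\E[\psi_jx^j_i]$ in expectation. This gives optimality and \eqref{eq:payoffs}.
\end{proof}

The next two proofs use a feature of the resale auction. A buyer's winning probability is determined by its own score, the owner's value and the unordered list of the other buyers' scores, through a function that does not depend on identities. It is nondecreasing in the buyer's own score and nonincreasing in the other scores. It is zero unless the buyer's score exceeds the owner's value.

\begin{lemma}\label{lem:fear}
Let $k$ be a builder.
\begin{enumerate}
\item[(a)] For every builder $i\ne k$, we have $x^k_i\le x^k_0$ at every profile, and hence $s^k_i\le s^k_0$.
\item[(b)] If builder 1 dominates builder $j$ in likelihood ratio and $k\ne1,j$, then $s^k_1\le s^k_j$ and $\E x^k_1\le\E x^k_j$.
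\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $x^k_i(v)>0$, then $\psi_k>v_i\ge\psi_i\ge0$. Builder $i$ would then have a lower score than $k$ as a buyer, so $x^k_0(v)=x^k_i(v)$.

(b) Let $a(v)$ be either $v_k-\psi_k(v)$ or the constant $1$. We show that $\E[ax^k_1]\le\E[ax^k_j]$. Let
\[
D=\{v:\max\{v_1,v_j\}\ge\psi_k(v)\}.
\]
By Lemma \ref{lem:scores}(d), the function $a\ge0$ and the set $D$ are invariant under $v\mapsto\tilde v$. Outside $D$, the values and scores of builders $1$ and $j$ are all below $\psi_k$, so $x^k_1=x^k_j$ there.

Now compare owner 1 at $\tilde v$ with owner $j$ at $v$. The owner's value is $v_j$ in both cases, and all builders other than $1$ and $j$ have the same scores. The remaining buyer has score $\psi_j(\tilde v)$ in the first case and $\psi_1(v)\le\psi_j(\tilde v)$ in the second. Hence $x^k_1(\tilde v)\le x^k_j(v)$.

If $v\in D$ and $x^k_j(v)>0$, then $v_j<\psi_k\le v_1$, so $f(\tilde v)\le f(v)$. Changing variables,
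\begin{align*}
\int_D a(v)\,x^k_1(v)f(v)\,dv&=\int_D a(v)\,x^k_1(\tilde v)f(\tilde v)\,dv\\
&\le\int_D a(v)\,x^k_j(v)f(\tilde v)\,dv\le\int_D a(v)\,x^k_j(v)f(v)\,dv.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:pair}
Under the hypotheses of Theorem \ref{thm:main}, $\E L^1_j>\E L^j_1$ for every player $j\ne1$.
\end{lemma}

\begin{proof}
First let $j$ be a builder. The comparison of owner 1 at $\tilde v$ with owner $j$ at $v$ in the previous proof also gives $z(\tilde v)=z(v)$ and $x^j_1(\tilde v)\ge x^1_j(v)$. By \eqref{eq:loss},
\[
L^j_1(\tilde v)=\big(v_1-\max\{v_j,z(v)\}\big)^+\big(1-x^j_1(\tilde v)\big)\le L^1_j(v).
\]
Changing variables in $\E L^j_1$, we get
\begin{equation}\label{eq:swap}
\E L^1_j-\E L^j_1\ \ge\ \int L^1_j(v)\big(f(v)-f(\tilde v)\big)\,dv .
\end{equation}
The integrand is nonnegative, because $L^1_j$ vanishes unless $v_1>v_j$. We find a box on which it is positive.

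The ratio $r=f_j/f_1$ is nonincreasing and not constant on $(0,\bar v_1)$, so it fails to be locally constant at some $c\in(0,\bar v_1)$. Then $r(y)>r(y')$ whenever $0<y<c<y'<\bar v_1$. For each builder $k\ne1,j$, choose a compact interval $I_k\subset(0,\min\{\bar v_k,c/2\})$ of positive length. Consider the profiles with
\[
c-\eta<v_j<c<v_1<c+\eta,\qquad v_k\in I_k\quad(k\ne1,j).
\]
For small $\eta$, Lemma \ref{lem:scores}(c) with $Q=[c/2,2c]\times\prod_kI_k$ gives $\psi_1\le c-\eta<v_j$. Also $z\le c/2<v_j$. Thus $x^1_j=0$ and $L^1_j=v_1-v_j>0$. On the same box,
\[
f(v)-f(\tilde v)=g(v)f_1(v_1)f_1(v_j)\big(r(v_j)-r(v_1)\big)\prod_{k\ne1,j}f_k(v_k)>0 .
\]
So the right side of \eqref{eq:swap} is positive.

Now let $j$ be a non-builder. Then $L^0_1=0$ and $L^1_0=(v_1-z)^+(1-x^1_0)$, where $z=\max_{k\ne1}\psi_k$. Choose any $c\in(0,\bar v_2)$ and intervals $I_k$ as above for $k\ge3$. Let
\[
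E=\{c-\eta<v_1<v_2<c+\eta,\ \ v_k\in I_k\text{ for }k\ge3\}.
\]
For small $\eta$ this event has positive probability. On it, Lemma \ref{lem:scores}(c) applied to builder 2 gives $z\le c-\eta<v_1$. Let $\tilde v$ exchange coordinates $1$ and $2$. Since $v_1<v_2$ on $E$, parts (d) and (b) of Lemma \ref{lem:scores} give
\[
\psi_1(v)\le\psi_2(\tilde v)\le\psi_2(v).
\]
Hence $x^1_0\le1/2$ and $L^1_0>0$ on $E$, so $\E L^1_0>0$.
\end{proof}

\begin{lemma}\label{lem:rescale}
Let two builders have independent values with $\bar v_1=\bar v_2=\bar v$ and $F_1\ne F_2$. If builder 1 does not dominate in likelihood ratio, then $w_{21}>w_{12}$ after some rescaling.
\end{lemma}

\begin{proof}
The function $\Gamma=F_2\circ F_1^{-1}$ is continuous and strictly increasing on $(0,1)$. It is not concave, since otherwise $\Gamma'_+(F_1)f_1$ would be a density of $F_2$ whose ratio to $f_1$ is nonincreasing and not constant. So there are $0<a<m<b<\bar v$ such that the masses $\alpha_i=F_i(m)-F_i(a)$ and $\beta_i=F_i(b)-F_i(m)$ satisfy
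\begin{equation}\label{eq:fail}
\alpha_2\beta_1<\alpha_1\beta_2 .
\end{equation}
Choose $\eps\in(0,1)$ with $(1+\eps)S_j(m)<S_j(a)$ and $\eps S_j(m)<S_j(b)$ for $j=1,2$. Define
\[
T_\infty(y)=\begin{cases}0&y<a,\\ 1&a\le y<m,\\ 1+\eps^2&m\le y<b,\\ 1+\eps&b\le y.\end{cases}
\]
Let $T_\ell$ be uniformly bounded rescalings that converge to $T_\infty$ outside $\{a,m,b\}$. For instance, replace each jump by an increasingly steep logistic curve and subtract the value at zero.

Consider an owner with original value $y\notin\{a,m,b\}$ who faces buyer $j$. After the rescaling $T_\ell$, it sells when the buyer's original value exceeds a cutoff $\theta_\ell(y)$ that maximizes
\[
R_\ell(\theta)=\big(T_\ell(\theta)-T_\ell(y)\big)S_j(\theta).
\]
Define $R_\infty$ in the same way from $T_\infty$. For $y<b$, the choice of $\eps$ gives $R_\infty$ a positive maximum at a unique point $\theta^*$. This point is $a$ if $y<a$, and $b$ if $a<y<b$.

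We claim that $\theta_\ell(y)\to\theta^*$. Using fixed cutoffs just above $\theta^*$, we get $\liminf R_\ell(\theta_\ell)\ge R_\infty(\theta^*)>0$. Since the $T_\ell$ are uniformly bounded, no subsequence of $\theta_\ell$ tends to $\bar v$. If a subsequence tends to $\theta<\bar v$, then monotonicity of $T_\ell$ and right-continuity of $T_\infty$ give $\limsup R_\ell(\theta_\ell)\le R_\infty(\theta)$ along it. Hence $\theta=\theta^*$, which proves the claim.

When the buyer's original value is $y'$, the loss \eqref{eq:loss} equals
\[
\big(T_\ell(y')-T_\ell(y)\big)\one\{y<y'\le\theta_\ell(y)\}.
\]
For $y>b$ this tends to zero whatever the cutoff. Together with the claim, this shows that the loss converges almost everywhere to $\eps^2\one\{a<y<m<y'<b\}$. By bounded convergence and \eqref{eq:gap},
\[
w_{12}-w_{21}=\E L^1_2-\E L^2_1\ \longrightarrow\ \eps^2(\alpha_2\beta_1-\alpha_1\beta_2).
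\]
The limit is negative by \eqref{eq:fail}, so $T_\ell$ is the required rescaling for large $\ell$.
\end{proof}

\end{document}
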